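# Collaborative Filtering from Time-Ordered Logs with Nearly Optimal Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms that learn from implicit feedback in a few passes usually assume that the records of each user are stored together. A web log lists user-item events in order of time instead. We study what can be learned from such a log with $p$ passes and $S$ bits of memory. Users produce Poisson events at arbitrary latent rates, which covers PLSI with any topics and any distribution of user weights.

We show that an algorithm has only two sources of information: the popularity of the items, and the histories of about $pS$ users, each selected on the basis of a single event. For bounded user activity, this determines up to logarithmic factors the users, passes and memory needed to distinguish *any* two models. A sample-and-hold algorithm attains the bound. For higher activity, the same holds up to a further factor of $pS$. As a consequence, estimating $K$ topics over $D$ items to error $\epsilon$ requires $pS=\tilde\Omega(DK/\epsilon^2)$, on models for which $DK$ counters suffice once the log is grouped by user.

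## 1. Introduction

Many recommendation systems are trained on clicks or purchases, with no ratings available. Probabilistic Latent Semantic Indexing (PLSI) [2] is a standard model for such implicit feedback, but fitting it by EM takes many scans of the data. Dasgupta [1] proposed to fit it by the method of moments [3], using three passes on a machine with modest memory. The first pass counts the pairs of items chosen by the same user.

That pass presupposes that the items of a user are available together. In a raw log, two events of one user are separated by those of a great many others. Item popularity can still be counted, but collaborative filtering needs to link distant events. The question is how much of this linking can be done in a few passes when the users do not all fit in memory.

One approach is *sample and hold* [4, 5]: mark a few events and follow the users who produced them. It ignores almost every user. Sketches [6] use all of them, and further passes allow adaptivity, so one might expect a much better algorithm for at least some models.

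Earlier lower bounds for randomly ordered streams treat particular problems. They include frequency moments and distinct elements [7, 8], collision probability and uniformity testing [9, 10], and the needle and coin problems [11, 12]. Memory bounds for learning and for planted structures [13, 14] concern examples that arrive whole. For worst-case turnstile streams, linear sketches are known to be essentially universal [15]. We know of no earlier bound that applies to an arbitrary pair of latent variable models.

Here we show that counting together with sample and hold is nearly optimal for every such pair, provided that user activity is bounded. The proof splits the contribution of each user by time scale. Each scale is a two-party communication problem. Finer scales allow more communication but contain proportionally fewer pairs of events from the same user.

Several ingredients come from earlier work. Lemma 1 is a second-order variant of the cut-and-paste inequalities of [16, 17]. Lemma 3 is a Hilbert space version of the tensorization used by Hadar, Liu, Polyanskiy and Shayevitz [18] for estimating correlations, with the conditioning familiar from [19]. Multiscale information arguments for streams appear in [20].

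We describe the model in the next section, then give the algorithm and the bounds, and then apply them to parameter extraction.

## 2. Latent Variable Model

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. Logarithms are natural.

### 2.1 Generative Model

There are $N\ge2$ users and $D$ items. Fix an activity bound $n\ge1$, and put
$$L=n+\log(ND).$$
A *model* is a distribution $G$ on vectors $\lambda\in[0,\infty)^D$ with $|\lambda|:=\sum_y\lambda(y)\le n$. Independently, each user $u$ draws $\lambda_u\sim G$. The user then selects each item $y$ at the times of a Poisson process of rate $\lambda_u(y)$ on $[0,1]$. Repeated selections are kept.

PLSI with topic matrix $O$ is the case in which $\lambda_u(y)$ is an activity level times $\sum_kO_{yk}P[h=k\mid u]$. We make no assumption on the rank.

An *event* is a pair $\xi=(\tau,y)$, and $\int d\xi$ means $\sum_y\int_0^1d\tau$. The *history* $X_u$ is the set of events of user $u$, and $X$ denotes a generic history. The *popularity* of an item is $\mu(y)=\mathbb E\lambda(y)$. Items of popularity zero are discarded. For a history $x$, let $c_y(x)$ count the events with item $y$. For a function $t$ on items, put $t(x)=\sum_yc_y(x)t(y)$.

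Given the item counts, the times are independent and uniform. For $\psi\ge0$ we also have
$$\mathbb E\sum_{\xi\in X}\psi(\xi,X)=\mathbb E\int\lambda(y)\,\psi(\xi,X\cup\{\xi\})\,d\xi,\tag{1}$$
$$\mathbb E\sum_{z\subseteq X}\psi(z)\le e^n\,\mathbb E\,\psi(X).\tag{2}$$
The first is the Mecke formula. For the second, condition on $\lambda$. The left side becomes
$$\sum_{m\ge0}\frac1{m!}\int\psi(\{\xi_1,\dots,\xi_m\})\prod_i\lambda(y_i)\,d\xi_i=e^{|\lambda|}\,\mathbb E[\psi(X)\mid\lambda].$$

### 2.2 Passes over the Log

The log lists all triples $(\tau,u,y)$ in increasing order of $\tau$. A $(p,S)$-*algorithm* reads it $p$ times and keeps a state of $S$ bits. The state is updated after each triple and after each pass, by arbitrary measurable rules that may depend on the pass. The output is a function of the final state. A randomized algorithm also has a read-only random seed, which is not charged. Running time is unrestricted.

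### 2.3 Two Sources of Information

Let two models $G_0,G_1$ have history densities $P_0,P_1$ and popularities $\mu_0,\mu_1$. Put
$$P=\frac{P_0+P_1}2,\qquad \mu=\frac{\mu_0+\mu_1}2,\qquad s=\frac{P_1-P_0}{P_1+P_0}.$$
The function $s$ depends only on the item counts, and $|s|\le1$. Define
$$U=N\sum_y\frac{(\mu_1(y)-\mu_0(y))^2}{\mu(y)},$$
$$V(B)=\max\Big\{N\,\mathbb E_P[s(X)^2t(X)]\ :\ t\in[0,1]^D,\ \ N\sum_y\mu(y)t(y)\le B\Big\}.$$

The quantity $U$ measures the information in the item totals. The quantity $V(B)$ measures the information gained by marking each event of item $y$ with probability $t(y)$ and examining its user, with at most $B$ marks on average.

The optimum is a fractional knapsack, filled in decreasing order of $J_y=\mathbb E_P[s^2c_y]/\mu(y)$. Hence $V(aB)\le aV(B)$ for $a\ge1$, and
$$V(B)\le B\max_yJ_y\quad\text{for every }N.\tag{3}$$

## 3. Implementation Detail

A pass cannot see the events that precede a mark. We therefore mark only in a short initial window, and correct for the missing window by Good–Toulmin extrapolation [21]. Let
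$$\ell=\lceil9n+3\log N+10\rceil,\qquad\rho=1/\ell,\qquad\bar s(x)=s(x)\mathbf 1\{|x|\le\ell\}.$$
Let $g_y(x)$ be the value of $\bar s$ on $x$ with one more event of item $y$, and put
$$\hat g_y(z)=(1-\rho)^{-|z|}\sum_{w\subseteq z}(-\rho)^{|z\setminus w|}g_y(w).$$

> **Algorithm 1: Count, or Sample and Hold**
>
> **Input:** the log. The models $G_0,G_1$ and the budgets $p,S$ are built in.
>
> 1. If $U\ge V(pS)$, let $T$ be the sum of $(\mu_1(y)-\mu_0(y))/\mu(y)$ over all events, and go to step 5.
> 2. Otherwise let $t$ attain $V(pS)$ and set $T=0$. Divide the users by identifier into $p$ groups of size at most $\lceil N/p\rceil$, one for each pass.
> 3. During a pass, independently mark each event $(\tau,u,y)$ of the current group with $\tau\le\rho$, with probability $t(y)$. For each marked user, store the items of the events $Z_u$ after time $\rho$.
> 4. After the pass, add $\hat g_y(Z_u)$ to $T$ for every mark $(u,y)$, and erase the records.
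> 5. Output $1$ if $T$ exceeds the average of its means under $G_0$ and $G_1$, and $0$ otherwise.

### 3.1 Memory Bound

The first theorem associates sampling rates with an arbitrary algorithm. The rates depend on the algorithm and the model, but not on the parameter being estimated.

**Theorem 1.** *For every model $G$ and every deterministic $(p,S)$-algorithm, there is $t\in[0,1]^D$ with*
$$B:=N\sum_y\mu(y)t(y)\lesssim n^4\,pS\,\log^4N$$
*for which the following holds. Let $s$ be any function of the item counts with $\mathbb Es=0$ and $\mathbb E[(1+|X|)^7s^2]<\infty$. Put $\dot\mu(y)=\mathbb E[s\,c_y]$ and*
$$Q(s)=N\sum_y\frac{\dot\mu(y)^2}{\mu(y)}+N\,\mathbb E\big[|X|^6s(X)^2\,t(X)\big].$$
*Then every function $f$ of the final state satisfies*
$$\Big(\mathbb E\Big[f\sum_us(X_u)\Big]\Big)^2\lesssim Q(s)\cdot\min\big\{ne^n\,\mathbb Ef^2,\ \ n^2B\,\|f\|_\infty^2\big\}.$$

If $s$ is the score of one history with respect to a parameter, the left side is the squared derivative of $\mathbb Ef$. So the Fisher information of the final state is $O(ne^nQ(s))$, simultaneously for all parameters.

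The *advantage* of a test is the absolute difference between its probabilities of output $1$ under the two models.

**Theorem 2.** *Let $G_0,G_1$ be any two models, and put $\kappa=\min\{e^n,pS\}$.*

*(i) Every randomized $(p,S)$-algorithm satisfies*
$$\text{advantage}^2\lesssim\kappa L^{24}\,\big(U+V(pS)\big)+1/N.$$

*(ii) There is an absolute constant $C$ such that, if $U+V(pS)\ge CL$, Algorithm 1 errs with probability at most $1/10$ under each model. It uses $p$ passes and $O((S+L)L^2)$ bits.*

Thus for $n=O(\log\log N)$, the threshold for distinguishing two models is $U+V(pS)=\tilde\Theta(1)$.

Both $U$ and $V(B)$ scale linearly when $N$ and $B$ are multiplied by the same factor. Suppose that some $(p,S)$-algorithm has advantage $1/3$ and $N$ is large. Then Algorithm 1 succeeds in **one pass**, with $\kappa\,pS\,L^{O(1)}$ bits and $\kappa NL^{O(1)}$ users. For every $n$, this memory is at most $(pS)^2L^{O(1)}$.

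The randomness of the history lengths is needed. Suppose instead that there are two items and exactly two events per user. In one model, each user picks an item at random and repeats it. In the other, a fraction $q$ of the users pick the two items independently. Sampling needs about $1/q$ users. But give each user a random seed bit, and add these bits modulo 2 over all events of the first item. The sum is always zero in the first model, and is a fair bit in the second as soon as one user has chosen both items.

Both theorems are proved in the appendix.

## 4. Consequences for Parameter Extraction

### 4.1 Topic Matrix

**Theorem 3.** *Let $K$ and $D\ge2K$ be even, and let $0<\epsilon\le1/400$. There is a family of $K$-topic models with $n=1$, in which each topic has its own anchor item of probability $1/2$, with the following property. Every $(p,S)$-algorithm that achieves $\mathbb E\frac1K\sum_h\|\hat O_h-O_h\|_1\le\epsilon$ throughout the family has*
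$$pS\gtrsim\frac{DK}{\epsilon^2\log^4N}.$$

*Proof.* Put $m=(D-K)/2$ and $\gamma=200\epsilon$. Index the topics by $h=(k,\sigma)$ with $k\le K/2$ and $\sigma=\pm1$. Index the non-anchor items by $(i,\sigma')$ with $i\le m$ and $\sigma'=\pm1$. For $\theta\in[-1,1]^{m\times K/2}$, set
$$O_{(k,\sigma)}(i,\sigma')=\frac{1+\sigma\sigma'\gamma\theta_{ik}}{4m}.$$
Each user has $\lambda=O_h$ for a uniform $h$. The popularities do not depend on $\theta$.

Given $h$, the gradient of the log-likelihood of a history has norm at most $2\gamma|X|$. The score is its conditional expectation given $X$, so $\sum_{i,k}s_{ik}^2\le4\gamma^2|X|^2$. Fix the seed. By Theorem 1 and (1), the Fisher informations $F_{ik}$ of the final state satisfy, at every $\theta$,
$$\sum_{i,k}F_{ik}\lesssim\gamma^2N\,\mathbb E[|X|^8t(X)]\lesssim\gamma^2pS\log^4N.$$
If $pS$ is below a small constant times the claimed bound, the average of the $F_{ik}$ is at most $1$.

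Give the coordinates of $\theta$ independent priors of density $\cos^2(\pi\theta/2)$, whose Fisher information is $\pi^2$. The van Trees inequality [22] gives
$$\mathbb E(\hat\theta_{ik}-\theta_{ik})^2\ge\frac1{\mathbb EF_{ik}+\pi^2}.$$
By convexity, the average squared error is at least $1/11$. For estimates in $[-1,1]$, the average absolute error is therefore at least $1/22$.

Apply this to $(4m\hat O_{(k,+)}(i,+)-1)/\gamma$, clipped to $[-1,1]$. The expected topic error is at least $\gamma/176>\epsilon$ for every seed. ∎

The bound is tight up to logarithms. Among the users who selected anchor $h$, the non-anchor events are independent draws from the rest of topic $h$. Empirical frequencies from $N'$ users thus have error $O(\sqrt{DK/N'})$, and it suffices to store $O(DK/\epsilon^2)$ users. If the log is grouped by user, the same estimator needs only $O(DK)$ counters, whatever the value of $\epsilon$.

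### 4.2 A Single Moment

Fix $r\ge2$, and let $D$ and $N$ be large. Consider the single entry $\mathbb E[\lambda(1)\cdots\lambda(r)]$ of the moment tensor of order $r$.

Under $G_0$, let $\lambda$ be the uniform probability vector $v$. Under $G_1$, let $\lambda$ be the uniform vector $v_r$ on the first $r$ items with probability $q=2(r/D)^r$, and $(v-qv_r)/(1-q)$ otherwise. Then $U=0$. The entry equals $D^{-r}$ under $G_0$ and is at least $2D^{-r}$ under $G_1$.

By (1) and $s^2\le|s|$, the quantity $J_y$ is at most the total variation distance between the two history laws after the priors are reweighted by $\lambda(y)$. The reweighted prior $G_1$ gives $v_r$ weight at most $qD/r$, and its other atom is within $O(q)$ of $v$ in $\ell_1$. Hence $J_y=O(qD)$.

By (3) and Theorem 2, estimating the entry within a factor $1.4$, with probability $2/3$, requires $pS=\tilde\Omega(D^{r-1})$. So one prescribed entry of the third moment costs about $D^2$ bits in three passes. On a grouped log it costs a constant number of counters.

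### 4.3 Entropy of User Activity

With $D=1$, the log is a stream of independent samples from a distribution on $N$ symbols. Theorem 2 then bears on the question of whether entropy estimation can be sample-optimal in small memory [24]. We use two facts from Wu and Yang [23].

- There are absolute constants $c,C>0$ such that, for all large $r$, some random variables $Y_0,Y_1\in[0,Cr^2]$ have mean $1$, have equal moments up to order $r$, and satisfy $|\mathbb EY_0\log Y_0-\mathbb EY_1\log Y_1|\ge c$.
- If two random variables in $[0,M]$ have equal moments up to order $r>2eM$, their Poisson mixtures are within $(2eM/r)^r$ in total variation.

Take $\lambda=\nu Y_i$ with $\nu=1/(2e^2Cr)$. Then $n\lesssim r$, $U=0$ and $\mathbb E_P|s|\le e^{-r}$. By (3) and Cauchy–Schwarz, $V(pS)\lesssim pS\,r^2e^{-r/2}$.

Suppose $pS\le N$, and let $r$ be a large constant times $\log(pS\log N)$. The advantage is then $o(1)$, even with an extra counter of $O(\log N)$ bits. With probability $1-o(1)$, the log has at least $\nu N/2$ events, and the distribution proportional to $(\lambda_u)$ has entropy $\log N-\mathbb EY_i\log Y_i+o(1)$.

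Therefore estimating entropy to a small constant error requires $\Omega(N/\log(pS\log N))$ samples. In particular, the optimal sample size $O(N/\log N)$ requires $pS=N^{\Omega(1)}$.

## 5. Conclusion

For users of bounded activity, a few passes over a time-ordered log yield little more than item totals and a sample of users that fits in memory. A three-pass moment method therefore depends on the records having been grouped beforehand. Without that grouping, the memory limits its accuracy, and the number of users enters this limit only through logarithms.

The results have limits. We have not optimized the logarithmic factors. For long histories, the factor $\kappa$ leaves a quadratic gap, and we do not know whether $e^n$ can be replaced by a polynomial in $n$. Algorithm 1 uses knowledge of the two models. Finally, the theorems compare Fisher information and tests between two models. They do not assert that sampling reproduces the whole output distribution of an algorithm.

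## Appendix A. Product Densities

For probability densities, let
$$\Delta(R,R')=\int\frac{(R-R')^2}{R+R'}\le2.$$
This divergence obeys data processing. It lies between $H^2$ and $2H^2$, where $H^2=\int(\sqrt R-\sqrt{R'})^2$. Hence $\Delta\le2\,\mathrm{KL}$ and $\Delta(R,R'')\le4\Delta(R,R')+4\Delta(R',R'')$. By Cauchy–Schwarz, $\|R-R'\|_1^2\le2\Delta(R,R')$.

**Lemma 1.** *Suppose that $R_T=c\prod_{i\in T}b_i\prod_{i\notin T}a_i$ is a probability density for every $T\subseteq[m]$, where $c,a_i,b_i$ are nonnegative functions. Put $d_i=R_{\{i\}}-R_\emptyset$ and $\sigma=\sum_i\Delta(R_{\{i\}},R_\emptyset)$. Then*
$$\Big\|R_{[m]}-R_\emptyset-\sum_id_i\Big\|_1\le60m^2\sigma,\qquad\Delta(R_{[m]},R_\emptyset)\le90m^2\sigma.$$

*Proof.* Let $E_i=\{|d_i|>R_\emptyset/m\}$ and $E=\{R_\emptyset=0\}\cup\bigcup_iE_i$. On $E_i$ we have $R_{\{i\}}+R_\emptyset\le3m|d_i|$, so
$$\int_{E_i}(R_{\{i\}}+R_\emptyset)\le9m^2\Delta(R_{\{i\}},R_\emptyset).$$
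Outside $E_i$ we have $|d_i|\le R_\emptyset/m$. It follows that
$$\int_ER_\emptyset\le9m^2\sigma,\qquad\sum_i\int_E|d_i|\le18m^2\sigma.$$

Outside $E$, put $\chi=\sum_i|d_i|/R_\emptyset\le1$. There $R_{\{i\}}\le2R_\emptyset$, so $\int_{E^c}R_\emptyset\chi^2\le3m\sigma$. Also $R_{[m]}=R_\emptyset\prod_i(1+d_i/R_\emptyset)$. Therefore $\omega=R_{[m]}-R_\emptyset-\sum_id_i$ satisfies
$$|\omega|\le R_\emptyset(e^\chi-1-\chi)\le R_\emptyset\chi^2\quad\text{outside }E.$$

On $E$, we have $\omega\ge-R_\emptyset-\sum_i|d_i|$. The negative part of $\omega$ thus has integral at most $30m^2\sigma$. Since $\int\omega=0$, the first bound follows.

The integrand of $\Delta(R_{[m]},R_\emptyset)$ is at most $|\omega|+\sum_i|d_i|$ on $E$, and at most $4R_\emptyset\chi^2$ elsewhere. Its integral is at most $(60+18+12)m^2\sigma$. ∎

## Appendix B. Influence of a Single Event

Fix a model and a deterministic $(p,S)$-algorithm. The *level $j$* intervals are the $2^j$ dyadic subintervals of $[0,1]$. Let $\Pi_j$ list the states at their right endpoints in all passes. It has entropy at most $2^jpS$, and it determines the final state.

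By induction along the computation, $\Pi_j=\pi$ holds exactly when every interval, in every pass, carries the starting state prescribed by $\pi$ to the prescribed ending state. Thus
$$\mathbf 1\{\Pi_j=\pi\}=\prod_{I\text{ of level }j}\mathbf 1\{\text{the log restricted to }I\text{ lies in }\mathcal C_{\pi,I}\}\tag{4}$$
for suitable sets $\mathcal C_{\pi,I}$.

Fix a level $k$. Let $X_u^-$ and $X_u^+$ be the parts of $X_u$ in the left halves and in the right halves of the level $k$ intervals. For $j>k$, define
$$W_{u,k,j}=\big(\Pi_j,\ X^-_{<u},\ X^+_{>u},\ (\lambda_w)_{w\ne u}\big).$$
Let $R_z=R_z^{u,k,j}$ be its law when $X_u$ is replaced by a fixed history $z$.

Given the last three components, the unrevealed events of the other users are independent across intervals. Take as reference measure the counting measure times the law of those components. By (4), the density of $R_z$ has the form
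$$R_z(\cdot)=\prod_{I\text{ of level }j}r_I(z\cap I;\,\cdot).\tag{5}$$
Define the influence of an event, and its time average, by
$$\eta_{u,k,j}(\xi)=\Delta(R_{\{\xi\}},R_\emptyset),\qquad\bar\eta_{u,k,j}(y)=\int_0^1\eta_{u,k,j}(\tau,y)\,d\tau.$$

**Lemma 2.** *For all $j>k\ge0$, $\ \sum_u\sum_y\mu(y)\bar\eta_{u,k,j}(y)\lesssim n^42^jpS$.*

*Proof.* Let $m$ be the power of two in $[n,2n)$. By data processing, $\eta$ is nondecreasing in $j$. It therefore suffices to prove the bound $O(n^32^jpS)$ when $2^j\ge m$.

Given $\Lambda=(\lambda_w)_w$, all the variables $X_w^-,X_w^+$ are independent. Conditioning on further variables independent of the first argument cannot decrease a mutual information. Hence
$$\begin{aligned}I(X_u;W_{u,k,j}\mid\lambda_u)&=I(X_u^-,X_u^+;\Pi_j\mid X^-_{<u},X^+_{>u},\Lambda)\\&\le I(X_u^-;\Pi_j\mid X^-_{<u},X^+,\Lambda)+I(X_u^+;\Pi_j\mid X^+_{>u},X^-,\Lambda).\end{aligned}$$
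By the chain rule, the sum over $u$ is at most $2\cdot2^jpS$.

Now fix $u$ and $\lambda_u=\lambda$, and let $\iota=I(X_u;W_{u,k,j}\mid\lambda_u=\lambda)$. Divide time into $m$ equal intervals $J$. Let $\bar R$ be the conditional law of $W_{u,k,j}$, and let $\bar R^{J,z}$ be its law when in addition $X_u\cap J=z$.

The restrictions $X_u\cap J$ are independent, so their separate mutual informations with $W_{u,k,j}$ sum to at most $\iota$. Each restriction is empty with probability at least $e^{-1}$, and equals $\{\xi\}$ with density at least $e^{-1}\lambda(y)$. Since $\Delta\le2\,\mathrm{KL}$,
$$\sum_J\Delta(\bar R^{J,\emptyset},\bar R)+\sum_J\int_{\tau\in J}\lambda(y)\,\Delta(\bar R^{J,\{\xi\}},\bar R)\,d\xi\lesssim\iota.$$

By (5), $\bar R$ is a product over $J$ of averaged factors. Apply Lemma 1, with the averaged factors as the $a_i$ and the factors of $R_z$ as the $b_i$. For every $z$,
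$$\Delta(R_z,\bar R)\lesssim m^2\sum_J\Delta(\bar R^{J,z\cap J},\bar R).$$
Use this for $z=\emptyset$ and $z=\{\xi\}$, with the approximate triangle inequality and $|\lambda|\le n$. The result is
$$\int\lambda(y)\,\eta_{u,k,j}(\xi)\,d\xi\lesssim n^3\iota.$$
The function $\eta_{u,k,j}$ does not depend on $\lambda$. Average over $\lambda$ and sum over $u$. ∎

The sampling rates of Theorem 1 are
$$t(y)=\frac1{52N}\sum_u\sum_{0\le k<j}(k+1)^2\,2^{-j}\,\bar\eta_{u,k,j}(y).\tag{6}$$
They lie in $[0,1]$, because $\bar\eta\le2$ and $\sum_jj^32^{-j}=26$. By Lemma 2,
$$B\lesssim\sum_{j\ge1}j^3\min\{n^4pS,\ 2^{-j}nN\}\lesssim n^4pS\log^4N.$$

Let $j(x)$ be the first level at which no two events of $x$ share an interval. Put
$$\zeta_{u,k}(x)=\mathbf 1\{j(x)>k\}\sum_{\xi\in x}\eta_{u,k,j(x)}(\xi).$$
If $j(X)=j\ge1$, some pair of events shares a level $j-1$ interval. Given the item counts and the time of any one event, this has probability at most $\binom{|X|}22^{1-j}\le|X|^22^{-j}$. So
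$$\mathbb E[\zeta_{u,k}(X)\mid\text{item counts}]\le|X|^2\sum_{j>k}2^{-j}\bar\eta_{u,k,j}(X).$$
Together with (6), this gives
$$\sum_u\sum_{k\ge0}(k+1)^2\,\mathbb E[\zeta_{u,k}(X)\mid\text{item counts}]\le52N|X|^2\,t(X).\tag{7}$$

## Appendix C. Orthogonality across Users

Fix $k$, and put $\Pi=\Pi_{k+1}$ and $W_u=(\Pi,X^-_{<u},X^+_{>u})$. Let $\mathcal H_u$ be the closure in $L^2$ of the variables
$$\varphi=\varphi^-(X_u^-,W_u)+\varphi^+(X_u^+,W_u),\qquad\varphi^\pm\text{ bounded}.\tag{8}$$

**Lemma 3.** *Let $\Phi$ be a square-integrable function of a history with mean zero. Let $\hat\Phi_u$ be the orthogonal projection of $\Phi(X_u)$ onto $\mathcal H_u$. Every function $f$ of $\Pi$ satisfies*
$$\Big(\mathbb E\Big[f\sum_u\Phi(X_u)\Big]\Big)^2\le\mathbb Ef^2\cdot\sum_u\|\hat\Phi_u\|_2^2.$$

*Proof.* The pairs $(X_w^-,X_w^+)$ are independent across users, although the two halves of a pair may be dependent. By (4), the event $\Pi=\pi$ is the intersection of a condition on $X^-$ and a condition on $X^+$.

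Consequently, given $(W_u,X_u)$, the law of $X^+_{<u}$ is its law given $X^-_{<u}$, restricted by the condition on $X^+$. This law does not depend on $X_u^-$. So for any square-integrable function $\psi$ of $(\Pi,X^-_{<u},X^+)$, the variable $\mathbb E[\psi\mid W_u,X_u]$ lies in $\mathcal H_u$.

The residual $\Psi_u=\Phi(X_u)-\hat\Phi_u$ is a function of $(W_u,X_u)$ orthogonal to $\mathcal H_u$. It is therefore orthogonal to every such $\psi$. By symmetry, it is also orthogonal to every square-integrable function of $(\Pi,X^-,X^+_{>u})$.

Both $\Phi(X_w)$ and $\Psi_w$ are functions of $(\Pi,X^-_{\le w},X^+_{\ge w})$. They belong to the first class if $w<u$, and to the second if $w>u$. Moreover, $\Phi(X_u)$ and $\Phi(X_w)$ are orthogonal by independence. Expanding $\hat\Phi_u=\Phi(X_u)-\Psi_u$ shows that the $\hat\Phi_u$ are pairwise orthogonal.

Finally, $f\in\mathcal H_u$ for every $u$, so $\mathbb E[f\sum_u\Phi(X_u)]=\mathbb E[f\sum_u\hat\Phi_u]$. Apply Cauchy–Schwarz. ∎

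## Appendix D. Bounds on the Information

We prove Theorem 1 with the rates (6).

**Splitting by time scale.** For a bounded function $a$ of a history, define
$$a_k(x)=a(\emptyset)+\sum_{I\text{ of level }k}\big(a(x\cap I)-a(\emptyset)\big),\qquad a_\infty(x)=a(\emptyset)+\sum_{\xi\in x}\big(a(\{\xi\})-a(\emptyset)\big).$$
Then $a_0=a$, and $a_k(x)=a_\infty(x)$ for $k\ge j(x)$. By dominated convergence,
$$\mathbb E[sa]=\mathbb E[sa_\infty]+\sum_{k\ge0}\mathbb E[s(a_k-a_{k+1})].\tag{9}$$
Writing $I^\pm$ for the halves of $I$,
$$(a_k-a_{k+1})(x)=\sum_{I\text{ of level }k}\big[a(x\cap I)-a(x\cap I^-)-a(x\cap I^+)+a(\emptyset)\big].\tag{10}$$

A bracket vanishes unless $x$ meets both halves of $I$. In that case we call $I$ *split*, and we call the four arguments its *corners*. A split interval exists only if $j(x)>k$.

If $b$ intervals are split, then $2b\le|x|$. The $3b$ nonempty corners are distinct, and $\emptyset$ occurs $b$ times. Since $3b+b^2\le|x|^2$, every function $q$ satisfies
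$$\sum_{I\text{ split}}\ \sum_{z\text{ a corner of }I}|q(z)|\le|x|\Big(\sum_{z\subseteq x}q(z)^2\Big)^{1/2}.\tag{11}$$

By (11), Cauchy–Schwarz and (2), the functional $a\mapsto\mathbb E[s(a_k-a_{k+1})]$ is bounded in the $L^2$ norm. It vanishes on constants. So it equals $\mathbb E[\Phi_ka]$ for some $\Phi_k\in L^2$ of mean zero.

Similarly, since $\mathbb Es=0$ and the times are uniform,
$$\mathbb E[sa_\infty]=\int\dot\mu(y)\big(a(\{\xi\})-a(\emptyset)\big)\,d\xi.\tag{12}$$
By (2),
$$\int\mu(y)\big(a(\{\xi\})-a(\emptyset)\big)^2d\xi\le2n\,\mathbb E\sum_{z\subseteq X}a(z)^2\le2ne^n\,\mathbb Ea^2.$$
Thus (12) equals $\mathbb E[\Phi_\infty a]$, where $\Phi_\infty$ has mean zero and $\|\Phi_\infty\|_2^2\le2ne^n\sum_y\dot\mu(y)^2/\mu(y)$.

Let $a^u(z)$ be the mean of $f$ when $X_u$ is replaced by $z$. Applying (9) to each $a^u$ gives
$$\mathbb E\Big[f\sum_us(X_u)\Big]=\mathbb E\Big[f\sum_u\Phi_\infty(X_u)\Big]+\sum_{k\ge0}\mathbb E\Big[f\sum_u\Phi_k(X_u)\Big].\tag{13}$$
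By independence, the square of the first term is at most $N\|\Phi_\infty\|_2^2\,\mathbb Ef^2\le2ne^nQ(s)\,\mathbb Ef^2$.

**One scale.** Fix $k$ and $u$, and take $\varphi$ as in (8), viewed as a function $\varphi(z,w)$ of $(X_u,W_u)$. Let $R'_z$ be the density of $W_u$ when $X_u=z$. Put
$$a(z)=\int\varphi(z,w)R'_z(w)\,dw,\qquad q(z)^2=\int\varphi(z,w)^2R'_z(w)\,dw.$$
Then $\mathbb Eq(X)^2=\|\varphi\|_2^2$ and $\mathbb E[\Phi_k(X_u)\varphi]=\mathbb E[s(a_k-a_{k+1})]$.

Suppose $j(x)>k$. The variable $W_u$ is a function of $W_{u,k,j(x)}$, and the events of $x$ lie in distinct intervals of level $j(x)$. By data processing, (5) and Lemma 1, every $z\subseteq x$ satisfies
$$\Delta(R'_z,R'_\emptyset)\le90|x|^2\zeta_{u,k}(x).\tag{14}$$

Consider a split interval. By the additive form (8), the signed sum of $\varphi(z,w)$ over its four corners is zero for every $w$. In the corresponding bracket of (10), we may therefore replace each $R'_z$ by $R'_z-R_*$, where $R_*$ is the pointwise minimum of the four densities. By (14) and the approximate triangle inequality,
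$$\int\frac{(R'_z-R_*)^2}{R'_z}\le2\sum_{z'\text{ a corner}}\Delta(R'_z,R'_{z'})\lesssim|x|^2\zeta_{u,k}(x).$$
By Cauchy–Schwarz, the bracket is at most a constant times $|x|\,\zeta_{u,k}(x)^{1/2}\sum_zq(z)$ in absolute value, where $z$ runs over the corners. Summing with (11),
$$|(a_k-a_{k+1})(x)|\lesssim|x|^2\zeta_{u,k}(x)^{1/2}\Big(\sum_{z\subseteq x}q(z)^2\Big)^{1/2}.$$
Cauchy–Schwarz and (2) now give
$$\big(\mathbb E[\Phi_k(X_u)\varphi]\big)^2\lesssim e^n\,\mathbb E\big[s^2|X|^4\zeta_{u,k}(X)\big]\,\|\varphi\|_2^2.$$
Such $\varphi$ are dense in $\mathcal H_u$. The projection $\hat\Phi_{k,u}$ of $\Phi_k(X_u)$ therefore satisfies
$$\|\hat\Phi_{k,u}\|_2^2\lesssim e^n\,\mathbb E\big[s^2|X|^4\zeta_{u,k}(X)\big].$$

**All scales.** Put $F_k=\sum_u\|\hat\Phi_{k,u}\|_2^2$. Since $s$ depends only on the item counts, (7) yields
$$\sum_k(k+1)^2F_k\lesssim e^nN\,\mathbb E\big[|X|^6s^2\,t(X)\big]\le e^nQ(s).$$
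By Lemma 3, the square of the series in (13) is at most
$$\mathbb Ef^2\Big(\sum_k\sqrt{F_k}\Big)^2\le\frac{\pi^2}6\,\mathbb Ef^2\sum_k(k+1)^2F_k.$$
This proves the first bound of Theorem 1.

**The bound without $e^n$.** If $|x|\le1$, then $a^u(x)=a^u_\infty(x)$. Otherwise, apply the first inequality of Lemma 1 to (5), with $k=0$ and $j=j(x)$:
$$|a^u(x)-a^u_\infty(x)|\le60\|f\|_\infty|x|^2\zeta_{u,0}(x).$$
By (1), $N\,\mathbb E[|X|^2t(X)]\lesssim n^2B$. Hence (7) and Cauchy–Schwarz give
$$\sum_u\big|\mathbb E[s(a^u-a^u_\infty)]\big|\lesssim\|f\|_\infty N\,\mathbb E\big[|s|\,|X|^4t(X)\big]\lesssim\|f\|_\infty\sqrt{n^2B\,Q(s)}.$$

For the remaining part, $|a^u(\{\xi\})-a^u(\emptyset)|\le\|f\|_\infty\sqrt{2\eta_{u,0,1}(\xi)}$. By (6), $\sum_u\sum_y\mu(y)\bar\eta_{u,0,1}(y)\le104B$. So (12) and Cauchy–Schwarz give
$$\sum_u|\mathbb E[sa^u_\infty]|\lesssim\|f\|_\infty\sqrt{B\,Q(s)}.$$
Adding the two parts completes the proof of Theorem 1. ∎

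## Appendix E. Bounds on the Tests

Here $P,\mu,s$ are as in Section 2.3. Under any model, $|X|$ is stochastically dominated by a Poisson variable of mean $n$, so $\mathbb Ee^{2|X|}\le e^{7n}$. The choice of $\ell$ gives
$$\mathbb E\big[|X|^7\mathbf 1\{|X|>\ell\}\big]\lesssim e^{-2n}N^{-3},\qquad\Pr\big[\max_u|X_u|>\ell\big]\le e^{-10}.\tag{15}$$

**Proof of Theorem 2(i).** It suffices to treat a fixed seed. Let $f\in\{0,1\}$ be the output. For $0<\alpha<1$, consider the model $G_\alpha=(1-\alpha)G_0+\alpha G_1$ and the bounded score $s_\alpha=(P_1-P_0)/P_\alpha$. Then
$$\frac d{d\alpha}\mathbb E_\alpha f=\mathbb E_\alpha\Big[f\sum_us_\alpha(X_u)\Big].$$

Let $t$ and $B$ be given by Theorem 1 for $G_\alpha$, and put $\beta=\min\{\alpha,1-\alpha\}$. We have $P_\alpha\ge2\beta P$, $\mu_\alpha\ge2\beta\mu$ and $\dot\mu=\mu_1-\mu_0$. With (15), this gives
$$\beta\,Q(s_\alpha)\lesssim U+\ell^6N\,\mathbb E_P[s^2t(X)]+e^{-2n}N^{-2}.$$

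To bound the middle term, split the items into two classes.

- Items with $|\mu_1(y)-\mu_0(y)|>\mu(y)$ contribute at most $N\mu(y)$ each to $N\,\mathbb E_P[s^2t(X)]$. Their total contribution is at most $U$.
- The other items have $\mu(y)\le2\mu_\alpha(y)$. On them, $N\sum_y\mu(y)t(y)\le2B\lesssim L^8pS$. Their contribution is $O(L^8V(pS))$.

Therefore
$$\beta\,Q(s_\alpha)\lesssim L^{14}\big(U+V(pS)\big)+e^{-2n}N^{-2}.$$
The minimum in Theorem 1 is $O(\kappa L^{10})$, and it is also at most $ne^n$. Hence
$$\Big(\frac d{d\alpha}\mathbb E_\alpha f\Big)^2\lesssim\frac{\kappa L^{24}(U+V(pS))+1/N}\beta.$$
Take square roots and integrate, using $\int_0^1\beta^{-1/2}d\alpha=2\sqrt2$. ∎

**Proof of Theorem 2(ii).** Suppose first that $U\ge V(pS)$, so that $U\ge CL/2$. Put $g=(\mu_1-\mu_0)/\mu$. The two means of $T$ differ by $U$. Conditioning on $\lambda$ shows that under $G_i$,
$$\operatorname{Var}T\le N\,\mathbb E_i\,g(X)^2\le N(1+n)\sum_y\mu_i(y)g(y)^2\le2(1+n)U.$$
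Chebyshev's inequality gives an error probability of $O(1/C)$.

Now suppose $V(pS)>U$. Given $\lambda$, the stored part $Z$ of a history has Poisson counts with means $(1-\rho)\lambda(y)$, independently of the marks. Sum over the disjoint parts $w$ and $z\setminus w$, as in the proof of (2). This gives
$$\mathbb E[\hat g_y(Z)\mid\lambda]=e^{-(1-\rho)|\lambda|}\cdot e^{-\rho|\lambda|}\cdot e^{|\lambda|}\,\mathbb E[g_y(X)\mid\lambda]=\mathbb E[g_y(X)\mid\lambda].$$

By Cauchy–Schwarz,
$$\hat g_y(z)^2\le(1-\rho)^{-2|z|}(1+\rho)^{|z|}\sum_{w\subseteq z}\rho^{|z\setminus w|}g_y(w)^2.$$
Put $b=(1+\rho)/(1-\rho)$. The same summation yields
$$\mathbb E[\hat g_y(Z)^2\mid\lambda]\le e^{\rho(1+b)|\lambda|}\,\mathbb E[b^{|X|}g_y(X)^2\mid\lambda]\lesssim\mathbb E[g_y(X)^2\mid\lambda],$$
because $\rho n\le1$, $b^\ell\lesssim1$, and $g_y$ vanishes on histories longer than $\ell$.

Given $\lambda$, the marks of item $y$ are Poisson with mean $\rho\lambda(y)t(y)$, and these means sum to at most $1$. By (1), the contribution $T_u$ of one user satisfies
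$$\mathbb E_iT_u=\rho\,\mathbb E_i[\bar s(X)t(X)],\qquad\mathbb E_iT_u^2\lesssim\rho\,\mathbb E_i[\bar s(X)^2t(X)].$$
Put $\bar V=N\,\mathbb E_P[\bar s^2t(X)]$. By (15), $\bar V\ge V(pS)-O(1)$. The two means of $T$ differ by $2\rho\bar V$, and both variances are $O(\rho\bar V)$. Since $\rho\bar V\gtrsim C$, Chebyshev's inequality again gives an error probability of $O(1/C)$.

It remains to bound the memory. The number $M_u$ of marks of a user is conditionally Poisson with mean at most $1$, so $\mathbb Ee^{M_u}\le1+5\,\mathbb EM_u$. Under either model, one group has at most $2S+1$ marks on average. There are at most $N$ nonempty groups. Hence, except with probability $e^{-5}$, no pass has more than $10S+\log N+10$ marks.

Abort if this limit is exceeded, if a stored record is longer than $\ell$, or if a pass contains more than $N\ell$ events. By (15), the probability of aborting is below $1/100$.

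A mark with its record takes $O(\log N+\ell\log(2D))=O(L^2)$ bits. An event counter, used to index the random seed, takes $O(L)$ bits. The sum $T$ has at most $N\ell$ terms, each of size $O(1)$. Rounding them to multiples of $1/(N\ell)$ changes $T$ by at most $1$ and lets it be stored in $O(L)$ bits. This change is negligible against the gap between the means when $C$ is large. The total memory is $O((S+L)L^2)$ bits, which completes the proof of Theorem 2. ∎
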